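# Two-Stage Stochastic Variational Inequalities: a short proof of convergence for the sampled ERM problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen, Pong and Wets on the sample average approximation of their expected residual minimization (ERM) model. The hypotheses are theirs: the samples are iid, the second-stage feasible sets lie in one compact set, and the random mapping is continuously differentiable, with essentially bounded values and an integrably bounded derivative on compact sets. Almost surely, the sampled objectives converge uniformly on compact sets, their minimizers stay bounded, and all accumulation points of these minimizers are optimal. Beyond elementary analysis, the proof uses only the scalar strong law of large numbers. The same estimates yield a convergence rate and, with a measurable selection theorem, the solvability of the underlying recourse problems.

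**Keywords:** stochastic variational inequalities, expected residual minimization, regularized gap function, sample average approximation.

**AMS Classification:** 90C33, 90C15

## 1 Introduction

When the data of a variational inequality are random, a decision made in advance will rarely solve it in every scenario. Expected Residual Minimization (ERM), proposed by Chen and Fukushima [3] for complementarity problems, looks instead for a decision whose average violation is small. Chen, Pong and Wets [4] extended this approach to two stages. In their model, a decision $x$ should nearly solve an averaged inequality, and it should be cheap to adjust $x$ to a near solution $u$ of the inequality that is eventually observed. In practice the expectations are replaced by sample averages, and the convergence theorem [4, Theorem 4.2] is what justifies doing so.

The model is built from the following data:

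- a probability space $(\Xi,\mathcal A,P)$ and a nonempty closed convex set $D\subset\mathbb R^n$;
- nonempty closed convex sets $C_\xi\subset\mathbb R^n$ that are measurable in $\xi$, meaning that $\{\xi : C_\xi\cap O\neq\emptyset\}\in\mathcal A$ for each open set $O$;
- a mapping $F:\Xi\times\mathbb R^n\to\mathbb R^n$, measurable in its first argument and continuous in its second, with mean $G(x)=\mathbb E[F(\xi,x)]$;
- parameters $\alpha,\lambda>0$ and a symmetric positive definite matrix $B$, with smallest eigenvalue $\beta$ and norm $\|w\|_B=\langle w,Bw\rangle^{1/2}$.

For a nonempty closed set $C$, put

$$h_C(x,g)=\max_{v\in C}\Big\{\langle x-v,g\rangle-\frac{\alpha}{2}\|x-v\|^2\Big\}.$$

The residuals of the two stages are Fukushima's regularized gap functions [7],

$$\theta(x)=h_D(x,G(x)),\qquad r(\xi,u)=h_{C_\xi}(u,F(\xi,u)),$$

and the second-stage cost is

$$\psi(\xi,x)=\min_{u\in C_\xi}f(\xi,x,u),\qquad f(\xi,x,u)=r(\xi,u)+\tfrac12\|u-x\|_B^2 .$$

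Let $\mathbb E^\nu$ denote the average over the first $\nu$ terms of an iid sample $\xi^1,\xi^2,\dots$ from $P$. The ERM problem and its sample average approximation are

$$\min_{x\in D}\ \varphi(x):=h_D\big(x,\mathbb E[F(\xi,x)]\big)+\lambda\,\mathbb E[\psi(\xi,x)],\tag{1}$$

$$\min_{x\in D}\ \varphi^\nu(x):=h_D\big(x,\mathbb E^\nu[F(\xi,x)]\big)+\lambda\,\mathbb E^\nu[\psi(\xi,x)].\tag{2}$$

These are problems (15) and (18) of [4]. We denote their solution sets by $X^*$ and $X^\nu$.

The convergence proof in [4] treats the two terms separately. It applies a uniform law of large numbers to each, compares the exact and sampled maximizers in $h_D$ through projection estimates, and concludes with three theorems from the theory of epi-convergence [10]. Measurability of $\psi$ is drawn from the theory of normal integrands.

Two observations make these tools unnecessary. First, completing the square eliminates the maximizer from $h_C$. Second, $x$ enters $f$ only through a quadratic term, so $\psi(\xi,\cdot)$ is Lipschitz on bounded sets however its minimizers behave. The objective is therefore one fixed continuous function of $x$ and of the mean of one locally Lipschitz random vector. A single triangle inequality controls the sampling error.

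The individual ingredients are known, and the simplification comes from combining them. The completion of the square underlies the projection formula in [7]. The coercivity bound (4) is the one used in [4, Lemma 4.1]. Passing from pointwise to uniform convergence by a Lipschitz condition is a classical device; see Andrews [2] and Newey [9]. The final comparison of minimizers is the textbook one [11, Chapter 5]. Objectives that are functions of expectations are studied in general by Ermoliev and Norkin [6] and by Dentcheva, Lin and Penev [5]. The closest general result, [5, Proposition 5], assumes that the sampled solutions lie in a fixed compact set, and it relies on a Glivenko–Cantelli property and a stability theorem from parametric optimization. None of these results is invoked in our proof.

We start in §2 with an example showing what any proof has to accomplish. The two observations are made precise in §3, and §4 deduces the convergence theorem and a rate. In §5, which the convergence proof does not need, we recover the solvability theorem of [4].

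## 2 Sampling a gap function: an example

**2.1 Example** *A trivial second stage. Let $D=\mathbb R^n$, $C_\xi=\{0\}$ and $F=(a,0,\dots,0)$ for a bounded scalar function $a(\xi,x)\ge1$. Then uniform convergence of $\varphi^\nu$ to $\varphi$ on a set forces uniform convergence of $\mathbb E^\nu[a(\xi,\cdot)]$ to $\mathbb E[a(\xi,\cdot)]$ on that set.*

**Detail.** Here $\psi(\xi,x)=\frac12\|x\|_B^2$ and $h_D(x,g)=\|g\|^2/(2\alpha)$. Hence

$$|\varphi^\nu-\varphi|=\frac1{2\alpha}\big|(\mathbb E^\nu a)^2-(\mathbb E a)^2\big|\ \ge\ \frac1\alpha\,|\mathbb E^\nu a-\mathbb E a|.\qquad\square$$

Thus the convergence theorem contains a uniform law of large numbers for smooth integrands. We prove the law we need directly, by inequality (6) below.

## 3 The Expected Residual Minimization objective

**3.1 Assumption**

*(i) There is a compact convex set $C^\dagger$ that contains $C_\xi$ for almost all $\xi$.*

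*(ii) Each $F(\xi,\cdot)$ is continuously differentiable. For every compact set $K$, there are an essentially bounded $d$ and an integrable $\rho$ with $\|F(\xi,u)\|\le d_\xi$ and $\|\nabla F(\xi,u)\|\le\rho_\xi$ for all $u\in K$.*

These conditions are contained in Assumptions 3.2 and 3.4 of [4]. The rank condition imposed there serves only to define $B$; see §5.

Apply (ii) to the balls of integer radius centered at the origin, and delete one null set from $\Xi$, which the sample almost surely avoids. We may then suppose that $C_\xi\subset C^\dagger$ for all $\xi$, and that $F$ is bounded on $\Xi\times K$ for every compact $K$.

Completing the square in the definition of $h_C$ gives

$$h_C(x,g)=\frac{\|g\|^2}{2\alpha}-\frac\alpha2\operatorname{dist}\Big(x-\frac g\alpha,\ C\Big)^2.\tag{3}$$

So $h_C$ is continuous on $\mathbb R^n\times\mathbb R^n$ and is at most $\|g\|^2/(2\alpha)$. It is nonnegative when $x\in C$, as the choice $v=x$ shows.

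We collect the random data in the vector

$$Z(\xi,x)=\big(F(\xi,x),\,\psi(\xi,x)\big)\in\mathbb R^{n+1}.$$

**3.2 Lemma** *Let Assumption 3.1 hold and let $K\supset C^\dagger$ be a closed ball. Then $Z$ is measurable in $\xi$, bounded on $\Xi\times K$, and Lipschitz in $x\in K$ with the integrable constant $L_\xi=\rho_\xi+\|B\|\operatorname{diam}K$. Moreover,*

$$\psi(\xi,x)\ge\frac\beta2\operatorname{dist}(x,C^\dagger)^2\quad\text{for all }\xi\text{ and }x.\tag{4}$$

**Proof.** By (3), $r(\xi,\cdot)$ is continuous, and on $C_\xi$ it lies between $0$ and a constant independent of $\xi$. Hence the minimum defining $\psi$ is attained, $\psi$ is bounded on $\Xi\times K$, and (4) holds.

For $u\in C_\xi$, the function $f(\xi,\cdot,u)$ has gradient $B(x-u)$, so it is Lipschitz on $K$ with constant $\|B\|\operatorname{diam}K$. Taking the minimum over $u$ preserves this constant. By the mean value inequality, $F(\xi,\cdot)$ is $\rho_\xi$-Lipschitz on $K$.

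Finally, $\operatorname{dist}(y,C_\xi)$ is measurable in $\xi$ and continuous in $y$, so (3) shows that $r$ and $f$ are measurable in $\xi$. Since $f(\xi,x,\cdot)$ is continuous and $C_\xi$ is compact,

$$\psi(\xi,x)=\lim_{k\to\infty}\ \inf\big\{f(\xi,x,q): q\in\mathbb Q^n,\ \operatorname{dist}(q,C_\xi)<1/k\big\}.$$

The infima are countable, so $\psi$ is measurable in $\xi$. $\square$

**3.3 Remark** *In [4, Proposition 4.4], Lipschitz continuity of $\psi$ is derived from that of the second-stage minimizer, for affine $F$ under an eigenvalue condition. The argument above needs neither restriction, and its constant for $\psi$ is not random.*

## 4 Convergence analysis

The next statement includes both Lemma 4.1 and Theorem 4.2 of [4].

**4.1 Theorem** *(Convergence theorem) Let Assumption 3.1 hold and let the sample be iid. There is a nonrandom compact convex set $\bar D\subset D$ such that, with probability one:*

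*(a) $X^*$ and all the sets $X^\nu$ are nonempty and contained in $\bar D$;*

*(b) $\varphi^\nu\to\varphi$ uniformly on every compact subset of $\mathbb R^n$, and in particular on $\bar D$;*

*(c) every sequence $x^\nu\in X^\nu$ is bounded, and all its accumulation points belong to $X^*$.*

**Proof.** Put $z(x)=\mathbb E[Z(\xi,x)]$, $z^\nu(x)=\mathbb E^\nu[Z(\xi,x)]$ and $\Phi(x,(g,s))=h_D(x,g)+\lambda s$. Then

$$\varphi(x)=\Phi(x,z(x)),\qquad \varphi^\nu(x)=\Phi(x,z^\nu(x)).\tag{5}$$

Let $K\supset C^\dagger$ be any closed ball. By Lemma 3.2, $z$ and $z^\nu$ are Lipschitz on $K$ with constants $\mathbb EL$ and $\mathbb E^\nu L$. They map $K$ into a closed ball $M$ that depends neither on $\nu$ nor on the sample. By (3), $\Phi$ is continuous, hence bounded and uniformly continuous on $K\times M$. In particular, $\varphi$ and $\varphi^\nu$ are continuous.

(a) Fix $x_0\in D$. Taking $K\ni x_0$, we obtain a nonrandom upper bound $c$ for $\varphi(x_0)$ and all $\varphi^\nu(x_0)$. Let

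$$\bar D=\big\{x\in D:\ \tfrac12\lambda\beta\operatorname{dist}(x,C^\dagger)^2\le c\big\},$$

a compact convex set. By (4) and the nonnegativity of $h_D$ for $x\in D$, all the objectives exceed $c$ on $D\setminus\bar D$. Each therefore attains its minimum over $D$, and does so only in $\bar D$.

(b) Given $\varepsilon>0$, choose a finite set $N\subset K$ such that every point of $K$ is within $\varepsilon$ of $N$. The triangle inequality gives

$$\sup_K\|z^\nu-z\|\ \le\ \max_N\|z^\nu-z\|+\varepsilon\,(\mathbb E^\nu L+\mathbb EL).\tag{6}$$

By the scalar strong law of large numbers, the right side tends almost surely to $2\varepsilon\,\mathbb EL$. Let $\varepsilon$ run through $1,\frac12,\frac13,\dots$, and let $K$ run through a sequence of balls exhausting $\mathbb R^n$. Outside one null set, $z^\nu\to z$ uniformly on each of these balls. Now (b) follows from (5) and the uniform continuity of $\Phi$ on $K\times M$.

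(c) By (a), the sequence lies in $\bar D$. Take $x^*\in X^*$ and put $e_\nu=\sup_{\bar D}|\varphi^\nu-\varphi|$. Then

$$\varphi(x^\nu)\le\varphi^\nu(x^\nu)+e_\nu\le\varphi^\nu(x^*)+e_\nu\le\varphi(x^*)+2e_\nu.\tag{7}$$

Since $e_\nu\to0$, $\varphi$ is continuous and $D$ is closed, every accumulation point belongs to $X^*$. $\square$

This completes the proof of the convergence theorem. Because (6) and (7) are explicit, the usual covering argument also gives a rate with no further hypothesis.

**4.2 Proposition** *Under the hypotheses of Theorem 4.1, almost surely, both $\sup_{\bar D}|\varphi^\nu-\varphi|$ and $\sup_{x\in X^\nu}\varphi(x)-\min_D\varphi$ are $O\big(\sqrt{\log\nu/\nu}\big)$.*

**Proof.** Take a closed ball $K\supset\bar D\cup C^\dagger$, and let $m>0$ bound $\|Z\|$ on $\Xi\times K$. Use (6) with $\varepsilon=1/\nu$ and a set $N$ of $O(\nu^n)$ points.

Hoeffding's inequality [8] states that the average of $\nu$ iid variables in $[-m,m]$ deviates from its mean by $t$ or more with probability at most $2e^{-\nu t^2/(2m^2)}$. Choose $t=m\sqrt{2(n+2)\log\nu/\nu}$. The probability of such a deviation in some coordinate at some point of $N$ is then $O(\nu^{-2})$.

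By the Borel–Cantelli lemma and the almost sure boundedness of $\mathbb E^\nu L$, the right side of (6) is almost surely $O(\sqrt{\log\nu/\nu})$. By (3), $\Phi$ is Lipschitz on $K\times M$, so (5) and (7) give both claims. $\square$

## 5 Solvability of the recourse problems

Problem (1) arises in [4] from two recourse formulations. Let $H$ be symmetric positive definite, let $W$ have full row rank, and take $B=(WH^{-1}W^\top)^{-1}$. In this section, $G$ in $\theta(x)=h_D(x,G(x))$ may be any continuous mapping, and we write $\varphi=\theta+\lambda\,\mathbb E[\psi(\xi,\cdot)]$. With $y_\xi(x)=\operatorname{argmin}\{\langle y,Hy\rangle: x+Wy\in C_\xi\}$, the two problems are

$$\min_{x\in D}\ \theta(x)+\lambda\,\mathbb E\Big[r\big(\xi,x+Wy_\xi(x)\big)+\tfrac12\langle y_\xi(x),Hy_\xi(x)\rangle\Big],\tag{8}$$

$$\min\ \big\{\theta(x)+\lambda\,\mathbb E[f(\xi,x,u_\xi)]:\ x\in D,\ u\text{ measurable},\ u_\xi\in C_\xi\text{ a.s.}\big\}.\tag{9}$$

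We use the following measurable selection theorem [1, Theorem 18.19]. If the sets $C_\xi$ are nonempty, compact and measurable in $\xi$, and $g(\xi,u)$ is real-valued, measurable in $\xi$ and continuous in $u$, then a minimizer of $g(\xi,\cdot)$ over $C_\xi$ can be chosen measurably in $\xi$.

**5.1 Theorem** *(Solvability; [4, Theorem 3.7]) Under Assumption 3.1, problems (8) and (9) have solutions, and the optimal value of (8) is at least that of (9). The values coincide if, for each $x\in D$ and almost all $\xi$,*

$$|r(\xi,x+Wy)-r(\xi,x+Wy')|\le\tfrac12\,|\langle y,Hy\rangle-\langle y',Hy'\rangle|\tag{10}$$

*whenever $x+Wy$ and $x+Wy'$ lie in $C_\xi$.*

**Proof.** By (3) and Lemma 3.2, $\varphi$ is continuous and coercive on $D$, so it has a minimizer there. The objective of (9) is at least $\varphi(x)$, with equality when $u_\xi$ is a measurable minimizer of $f(\xi,x,\cdot)$ over $C_\xi$. Thus (9) is solvable, with value $\min_D\varphi$.

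The vector $Y(w)=H^{-1}W^\top Bw$ solves $Wy=w$ and is $H$-orthogonal to $\ker W$. It therefore uniquely minimizes $\langle y,Hy\rangle$ subject to $Wy=w$, with value $\|w\|_B^2$. Consequently $x+Wy_\xi(x)$ is the $\|\cdot\|_B$-projection $p=p(\xi,x)$ of $x$ onto $C_\xi$, and the integrand in (8) is $f(\xi,x,p)\ge\psi(\xi,x)$.

The projection is continuous in $x$, and it is measurable in $\xi$ by the selection theorem. The integrand is bounded on $\Xi\times K$ for compact $K$. By dominated convergence, the objective of (8) is continuous. Since it majorizes $\varphi$, it attains its minimum over $D$, and this minimum is at least $\min_D\varphi$.

Finally, for $u\in C_\xi$, apply (10) to $y=Y(p-x)$ and $y'=Y(u-x)$. As $\|p-x\|_B\le\|u-x\|_B$, we obtain

$$r(\xi,p)-r(\xi,u)\le\tfrac12\|u-x\|_B^2-\tfrac12\|p-x\|_B^2,$$

that is, $f(\xi,x,p)\le f(\xi,x,u)$. The objective of (8) then equals $\varphi$ on $D$. $\square$
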